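\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Tc}{T_{\mathrm{c}}}

\begin{document}
\title{Prescribed-Time Sliding Mode Control Based on Simple Harmonic Motion: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sliding mode theorem of Ding and Zhou for second-order systems with a matched disturbance $|d|\le\bar d$. First, a short proof is given that every Filippov solution is at the origin at the prescribed time $T$. It rests on one Wronskian identity and Gronwall's inequality, and shows that two terms of the control law are unnecessary. Next, it is shown that resting at the origin after $T$ is always a solution. It is the only one if $\sup|d|<\bar d$, or if one controller state is reset at $T$. Finally, a counterexample shows that, with neither provision, a solution may leave the origin. The original statement, read for all solutions, therefore needs a correction in the boundary case $\sup|d|=\bar d$.
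\end{abstract}

\section{Introduction}

Finite-time stability \cite{BB} requires the state to vanish after a finite settling time, and fixed-time stability \cite{Pol} adds a bound on that time which is uniform in the initial state. In prescribed-time control the designer selects the settling time. This has been done with gains that grow without bound \cite{Song}, with periodic delayed feedback \cite{DZZM}, and with homogeneous static feedback \cite{PK}. Conditions that exclude early arrival are studied in \cite{Kuang}.

Ding and Zhou \cite{DZ} recently introduced another mechanism: a quarter period of simple harmonic motion (SHM) lasts equally long for every amplitude. Their main result \cite[Theorem 2]{DZ} states that a two-stage sliding mode law gives $x(t)=0$ for all $t\ge T$ whenever the disturbance satisfies $|d|\le\bar d$.

The proof in \cite{DZ}, the only one known to us, has three parts. One lemma treats an auxiliary nonlinear oscillator. A second gives a Lyapunov criterion through polar coordinates. Then, to avoid the singular derivative of the sliding variable $s$, a familiar obstacle in terminal sliding modes \cite{Feng}, the function $|x_1|^{1+\alpha}s^2$ is introduced. It is shown to be nonincreasing in the cone $|s|\le|x_1|$, and an argument with three auxiliary times keeps the solution in that cone.

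Our starting point is that the singularity is harmless. Before $x_1$ first vanishes, the singular term in $\dot s$ is just a continuous function times $s$, and such a term cannot move $s$ away from zero. This leads to two contributions.
\begin{enumerate}
\item The three parts above are replaced by two direct computations (Lemmas \ref{lem1} and \ref{lem2}), with no polar coordinates, weighted function or cone.
\item In \cite{DZ}, the state is said to stay at the origin because the origin is an equilibrium. That inference needs forward uniqueness, which can fail here. We prove $x(T)=0$ for all solutions under the original hypotheses. We prove $x(t)=0$, $t\ge T$, for all solutions when $\sup|d|<\bar d$ or when one gain is reset at $T$. Without such a provision the last assertion is false (Example \ref{ex}).
\end{enumerate}

Section 2 recalls the control law and reduces it to two inequalities. Section 3 derives their consequences. Section 4 contains the theorem and the counterexample, and Section 5 sums up.

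\section{Preliminary}

\subsection{Notation and Standard Facts}

We write $\sig^{\gamma}(z)=|z|^{\gamma}\sign(z)$. Relations involving derivatives hold almost everywhere. Solutions are Filippov solutions, continued as far as possible. Three standard facts are used.
\begin{itemize}
\item For a measurable, locally bounded right-hand side, solutions exist locally and can be continued while they remain bounded \cite[\S7]{Fil}.
\item (Gronwall's inequality.) If $y$ is absolutely continuous, $b$ is continuous and $\dot y\le by$ on $[t_0,t]$, then $y(t)\le y(t_0)\exp\int_{t_0}^{t}b$.
\item The maximum of finitely many absolutely continuous functions is absolutely continuous. Almost everywhere, its derivative equals that of each function attaining it.
\end{itemize}

\subsection{The Closed-Loop System}

The plant is
\begin{equation}\label{plant}
\dot x_1=x_2,\qquad \dot x_2=f(t,x)+g(t,x)u+d(t,x),
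\end{equation}
where $f$ and $g\ne0$ are known and continuous, and $d$ is measurable with $|d|\le\bar d$. Fix $0<\Tc<T$ and $\alpha\in(0,1/2)$, and put
\[
\nu=\frac{\pi}{2\Tc},\qquad \omega=\frac{\pi}{2(T-\Tc)},\qquad \delta=\bar d-\sup|d|\ge0 .
\]
The controller has two gains $\ell$ and $k$, with $\ell(0)=0$, $k=0$ on $[0,\Tc]$, and
\begin{equation}\label{gains}
\dot\ell=\frac{\nu^2}{\alpha}|x_2|^{\alpha}\quad(t\ge0),\qquad
\dot k=\frac{\omega^2}{\alpha}|x_1|^{\alpha}\quad(t>\Tc).
\end{equation}
In the notation of \cite{DZ}, $k=\omega\varepsilon_1/\alpha$ and $\ell=2^{\alpha/2}\nu\varepsilon_2/\alpha$. The control law of \cite{DZ} is then $u=(v-f)/g$ with
\begin{equation}\label{law}
v=\begin{cases}
-\ell\sig^{1-\alpha}(x_2)-\bar d\sign(x_2), & t\le\Tc,\\
p-(\bar d+q)\sign(s), & t>\Tc,
\end{cases}
\end{equation}
where
\begin{align*}
s&=x_2+k\sig^{1-\alpha}(x_1),\\
p&=-\frac{\omega^2}{\alpha}x_1+(1-\alpha)k^2\sig^{1-2\alpha}(x_1),\\
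q&=(1-\alpha)k|s|^{1-\alpha}+\frac{1+\alpha}{2}|x_2|.
\end{align*}
Along any solution $\ell,k,q\ge0$. The sign function is locally constant away from zero, and Filippov regularization preserves the bound $|d|\le\bar d-\delta$. Hence $\dot x_2=v+d$ gives, for every solution,
\begin{align}
x_2\dot x_2&\le-\ell|x_2|^{2-\alpha}, && t<\Tc,\label{A}\\
s(\dot x_2-p)&\le-\delta|s|\le0, && t>\Tc.\label{B}
\end{align}

\section{Core Idea}

\subsection{The Gains as Harmonic Oscillators}

In each stage we differentiate the gain a second time and compare it with SHM.

\begin{lemma}\label{lem1}
Every solution exists on $[0,\Tc]$ and satisfies $x_2(\Tc)=0$.
\end{lemma}

\begin{proof}
By (\ref{A}), $|x_2|$ is nonincreasing, so the solution stays bounded on $[0,\Tc]$. If $x_2(\Tc)\ne0$, then $x_2$ has no zero on $[0,\Tc]$, and $\ddot\ell=\nu^2|x_2|^{\alpha-2}x_2\dot x_2\le-\nu^2\ell$ there. Since $\nu\Tc=\pi/2$ and $\ell(0)=0$,
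\[
0<\dot\ell(\Tc)=\Big[\dot\ell\sin\nu t-\nu\ell\cos\nu t\Big]_0^{\Tc}
=\int_0^{\Tc}(\ddot\ell+\nu^2\ell)\sin\nu t\,\mathrm{d}t\le0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem2}
If a solution on $[\Tc,T]$ has $x(\Tc)=(a,0)$ with $a\ne0$, then on this interval
\begin{equation}\label{shm}
s=0,\qquad k=\frac{\omega}{\alpha}|a|^{\alpha}\sin\omega(t-\Tc),\qquad
|x_1|^{\alpha}=|a|^{\alpha}\cos\omega(t-\Tc).
\end{equation}
\end{lemma}

\begin{proof}
Let $t_*\le T$ be maximal such that $x_1\ne0$ on $[\Tc,t_*)$. There, substituting $x_2=s-k\sig^{1-\alpha}(x_1)$,
\[
\dot s=\dot x_2+\frac{\omega^2}{\alpha}x_1+(1-\alpha)k|x_1|^{-\alpha}x_2
=(\dot x_2-p)+(1-\alpha)k|x_1|^{-\alpha}s .
\]
So $s\dot s\le(1-\alpha)k|x_1|^{-\alpha}s^2$ by (\ref{B}). As $s(\Tc)=0$, Gronwall's inequality gives $s=0$ on $[\Tc,t_*)$. Consequently $\ddot k=\omega^2|x_1|^{\alpha-2}x_1x_2=-\omega^2k$, with $k(\Tc)=0$ and $\dot k(\Tc^+)=\omega^2|a|^{\alpha}/\alpha$. With (\ref{gains}) and continuity, this yields (\ref{shm}) on $[\Tc,t_*]$. The cosine is positive before $T$, so $t_*=T$.
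\end{proof}

\begin{remark}
The link between the power $|\cdot|^{\alpha}$ and SHM is the idea of \cite{DZ}. The identity in Lemma \ref{lem1} is the classical one behind Sturm's comparison theorem \cite[Chapter XI]{Har}.
\end{remark}

\subsection{Staying at the Origin}

The next lemma supplies two points that are not proved in \cite{DZ}: solutions exist for all time, and, under suitable conditions, they cannot leave the origin.

\begin{lemma}\label{lem3}
Every solution exists on $[0,\infty)$. If $x(t_0)=0$ for some $t_0\ge\Tc$, and either $k(t_0)=0$ or $\delta>0$, then $x(t)=0$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
For $t\ge\Tc$ let $N=\max\{|x_1|,k^{1/\alpha},|x_2|\}$ and $C=1+\omega^2/\alpha^2$. By (\ref{plant}) and (\ref{gains}), the first two entries have derivatives at most $CN$. When $|x_2|$ exceeds both, $k|x_1|^{1-\alpha}<|x_2|$, so $s$ has the sign of $x_2$ and (\ref{B}) gives $\frac{\mathrm d}{\mathrm dt}|x_2|\le|p|\le CN$. Thus $\dot N\le CN$. By Gronwall's inequality there is no finite escape time, and $N(t_0)=0$ forces $N=0$ afterwards. This settles the case $k(t_0)=0$.

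Now let $\delta>0$. By continuity it suffices to show that $x=0$ on a short interval to the right of any such $t_0$. Choose it so that $|p|\le\delta/2$ and $k^2|x_1|^{1-2\alpha}\le\delta$ on it, and set
\[
P=x_1+\frac{1}{\delta}\big(\max\{x_2,0\}\big)^2 .
\]
\begin{itemize}
\item If $x_2\le0$, then $\dot P=x_2\le0$.
\item If $x_2>0$ and $s>0$, then $\dot x_2\le-\delta/2$ by (\ref{B}), so $\dot P=x_2(1+2\dot x_2/\delta)\le0$.
\item If $x_2>0\ge s$, then $x_1<0$ and $x_2^2\le k^2|x_1|^{2-2\alpha}\le\delta|x_1|$, so $P\le0$.
\end{itemize}
Hence $\dot P\le0$ wherever $P>0$. Since $P(t_0)=0$, we get $x_1\le P\le0$. Inequality (\ref{B}) is unchanged under $x\mapsto-x$, so likewise $x_1\ge0$. Thus $x_1=0$ and $x_2=\dot x_1=0$.
\end{proof}

\begin{remark}
Both auxiliary functions are of a known type. $N$ is a weighted homogeneous norm. $P$ is the stopping position under constant braking, and such parabolas are a usual tool for second-order sliding modes (see, for example, \cite{Lev}).
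\end{remark}

\section{Prescribed-Time Nonsingular Sliding Mode Control}

\subsection{The Convergence Theorem}

\begin{theorem}\label{thm}
Let $0<\Tc<T$, $\alpha\in(0,1/2)$ and $|d|\le\bar d$. For any initial state $x(0)$, the closed-loop system (\ref{plant})--(\ref{law}) has the following properties.
\begin{enumerate}
\item[(i)] Every solution exists on $[0,\infty)$ and satisfies $x(T)=0$. If $x_1(\Tc)\ne0$, then $x(t)\ne0$ on $[\Tc,T)$. Otherwise $x(t)=0$ for all $t\ge\Tc$.
\item[(ii)] Every solution on $[0,T]$ can be continued by $x(t)=0$, $t\ge T$.
\item[(iii)] If $\sup|d|<\bar d$, every solution satisfies $x(t)=0$ for all $t\ge T$. The same holds under $|d|\le\bar d$ alone if $k$ is reset to zero at time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Solutions are global by Lemma \ref{lem3}, and $x(\Tc)=(a,0)$ by Lemma \ref{lem1}. If $a=0$, apply Lemma \ref{lem3} with $k(\Tc)=0$. If $a\ne0$, then (\ref{shm}) shows that $x_1$ first vanishes at $T$, and $x_2(T)=s(T)=0$.

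(ii) The functions $p$, $q$ and the right-hand sides for $x_1,k,\ell$ are continuous and vanish when $x=0$. Every neighborhood of such a point contains open sets with $s>0$ and with $s<0$. On these, $d-\bar d\sign(s)$ is nonpositive and nonnegative, respectively. The Filippov set is compact and convex, so it contains zero.

(iii) Apply Lemma \ref{lem3} with $t_0=T$. After a reset, its estimate $\dot N\le CN$ holds on $[T,\infty)$ with $N(T)=0$.
\end{proof}

\begin{remark}
Parts (i) and (ii) give \cite[Theorem 2]{DZ} under its original hypotheses if a solution that reaches the equilibrium is taken to rest there, as in the proof in \cite{DZ}. Part (iii) gives it for all solutions, the convention announced in \cite[Section 2.2]{DZ}. The strict inequality can always be arranged by increasing the design constant $\bar d$ by any positive amount. In (ii) and (iii) the gains are constant after $T$, hence bounded.
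\end{remark}

\begin{remark}
The two terms of $q$ are used in \cite{DZ} to make $|x_1|^{1+\alpha}s^2$ nonincreasing in the cone. Here they were discarded in (\ref{B}), so Theorem \ref{thm} also holds for the simpler law with $q=0$.
\end{remark}

\begin{remark}
Suppose that $d$ depends only on $t$. Then $x_2(0)$ determines $x_2$ on $[0,\Tc]$, because the equations for $(x_2,\ell)$ are locally Lipschitz while $x_2\ne0$ and $|x_2|$ is nonincreasing. For each $x_2(0)$, exactly one value of $x_1(0)$ therefore gives $x_1(\Tc)=0$. For all other values, the settling time in (iii) is exactly $T$.
\end{remark}

\subsection{A Counterexample}

The following example is not needed for Theorem \ref{thm}. It shows that part (iii) fails, for every choice of the parameters, if both provisions are dropped.

\begin{example}\label{ex}\upshape
Let $d\equiv\bar d$, which includes the undisturbed case $d=\bar d=0$, and let $x(0)=(1,0)$. By (\ref{A}), $x(\Tc)=(1,0)$. By (\ref{shm}), $x(T)=0$ and $k(T)=k_0:=\omega/\alpha$. In the region $s>0$ the closed loop coincides with
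\begin{equation}\label{cont}
\dot x_1=x_2,\qquad \dot x_2=p-q,\qquad \dot k=\frac{\omega^2}{\alpha}|x_1|^{\alpha},
\end{equation}
whose right-hand side is continuous on $\mathbf R^3$.

Put $c=k_0/2$ and $\sigma=x_2-cx_1^{1-\alpha}$. Consider the points with $x_1>0$, $\sigma=0$ and $k\in[k_0,2k_0]$. At these points $q=O(x_1^{(1-\alpha)^2})$ as $x_1\to0$. Since $(1-\alpha)^2>1-2\alpha$, along (\ref{cont}) we have
\[
\dot\sigma=\big((1-\alpha)(k^2-c^2)+o(1)\big)x_1^{1-2\alpha},
\]
uniformly in $k$. So there is $r>0$ such that $\dot\sigma>0$ at all these points with $x_1\le r$.

For small $\eta>0$, take a solution of (\ref{cont}) starting from $(\eta,c\eta^{1-\alpha},k_0)$ at time $T$. The right-hand side is bounded near $(0,0,k_0)$. Hence, on an interval $[T,T+h]$ independent of $\eta$, these solutions exist, are uniformly Lipschitz, and satisfy $|x_1|\le r$ and $k\in[k_0,2k_0]$. While $x_1>0$, $\sigma$ cannot become negative, so $x_1$ increases. Thus $\dot x_1\ge cx_1^{1-\alpha}>0$ throughout, and
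\[
x_2(t)\ge0,\qquad x_1(t)\ge\big(\alpha c\,(t-T)\big)^{1/\alpha},\qquad t\in[T,T+h].
\]
By the Arzel\`a--Ascoli theorem, a sequence of them with $\eta\to0$ converges uniformly to a solution of (\ref{cont}) that starts from $(0,0,k_0)$ and obeys the same bounds. The limit has $s>0$ on $(T,T+h]$, so it continues the closed-loop solution, and it leaves the origin immediately after $T$.
\end{example}

\begin{remark}
The simulation in \cite{DZ} is not affected. There $d=2\sin(0.2\pi t)+0.15\sin(2\pi t)$ is periodic, and its second term vanishes whenever the first is extremal. Hence $\sup|d|<2.15=\bar d$, and Theorem \ref{thm}(iii) applies.
\end{remark}

\section{Conclusion}

This paper has given a short proof that the control law of Ding and Zhou brings every solution to the origin by the prescribed time when $|d|\le\bar d$. A Wronskian identity handles the first stage, and Gronwall's inequality reduces the second to SHM. All solutions then remain at the origin if $\sup|d|<\bar d$ or if the gain $k$ is reset at $T$. A counterexample has shown that this can fail otherwise.

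\end{document}
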